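# Exact Learning Coefficients and the Bayesian Choice of Geometry in a Toy Model of Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the high sparsity limit, the Toy Model of Superposition (TMS) with $r$ hidden dimensions can reconstruct up to $2r$ features without error, usually in many inequivalent ways. We ask which of these the Bayesian posterior chooses. For all $r$, $k$ and $c$, we compute the learning coefficient and multiplicity of the phase in which $k$ of the $c$ features are reconstructed exactly and the rest are dead. When $r+2\le c\le 2r$, the learning coefficient of the model is $c+\frac14(c-r)(c+r-3)$. The posterior then concentrates on configurations with exactly $c-r$ antipodal pairs, even when triangles and tetrahedra fit equally well. We also show that three dead features can make the live features vacate a hidden dimension. For $r=2$ the $4$-gon has coefficient $c+\frac32$, so it is more complex than the $5$-gon once $c\ge6$.

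## 1 Introduction

Trained instances of TMS often arrange their features as small polytopes in orthogonal subspaces (Elhage et al., 2022). In the high sparsity limit, the loss cannot tell many of these arrangements apart. Six features in four dimensions have zero loss as two orthogonal triangles, as a tetrahedron and an antipodal pair, or as two antipodal pairs and two unpaired vectors. **Does Bayesian learning prefer one of them?**

In Singular Learning Theory (SLT) such ties are broken by the learning coefficient. Chen et al. (2023) computed this invariant for several $k$-gons in two hidden dimensions, where the loss is locally a sum of squares. That method does not apply to features in exact superposition, because these sit at a kink of the ReLU. In particular, the coefficient of the $4$-gon was left undetermined.

Our **first contribution** is a closed formula for the learning coefficient and multiplicity of every lossless phase, in every hidden dimension, with a direct proof of the free energy formula (Section 3.3). Our **second contribution** answers the question above: once there are at least $r+2$ features and all of them fit, the posterior selects antipodal pairs (Section 4.1). Our **third contribution** concerns dead features. They can change the geometry of the live features (Section 4.1), and they make partial superposition unfavourable in the free energy formula (Section 4.2).

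## 2 Related work

The learning coefficient governs the Bayesian free energy of singular models (Watanabe, 2009), and Lau et al. (2025) developed its local version as a measure of complexity. Exact formulas in all dimensions are rare, a well-known example being reduced rank regression (Aoyagi and Watanabe, 2005). For TMS, the closest work is Chen et al. (2023), whose setting we adopt. We know of no earlier exact values for $r\ge3$. Recent studies of TMS geometry, such as Ivanov et al. (2026), address trained or optimal weights rather than the posterior.

The zero-loss configurations are unit vectors with pairwise nonpositive inner products. There are at most $2r$ such vectors (Rankin, 1955), and Kuperberg (2007) described the configurations of between $r+2$ and $2r$ of them. Several authors break the tie among these configurations by *minimising an energy*. Alcala et al. (2026) find that low-temperature cross-entropy, restricted to them, prefers one large simplex together with antipodal pairs. Bondarenko et al. (2014), for five points with Riesz energy, and Zlatanov (2026), for Gaussian channel codes, exploit deformations that worsen some inner products slightly to improve others by much more. A similar separation of scales drives our result, but we must determine the volume of all near-solutions. Kallus and Holmes-Cerfon (2017) studied the entropy of such singular modes in sphere clusters.

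Our proof uses column pivoting (Businger and Golub, 1965). Lemma B.1 is an approximate form of the classical sign pattern in the triangular factors of an M-matrix (Fiedler and Pták, 1962).

## 3 Toy Model of Superposition

### 3.1 The loss and the posterior

Let $1\le r<c$. A parameter $w=(W,b)$ consists of columns $W_1,\dots,W_c\in\mathbb R^r$ and a bias $b\in\mathbb R^c$, and
$$f(x,w)=\operatorname{ReLU}(W^TWx+b).$$
An input is $x=\mu e_j$, with $j$ uniform in $\{1,\dots,c\}$ and $\mu$ independent and uniform in $[0,1]$. We write $L(w)=\mathbb E\|x-f(x,w)\|^2$, and $L_n$ for the corresponding average over $n$ independent inputs. The posterior is proportional to $e^{-nL_n(w)}\varphi(w)$. A constant factor in front of $L_n$ would not affect any learning coefficient.

We assume that the prior density $\varphi$ is at most $Ce^{-\|w\|/C}$, and is bounded away from zero on $\{\|W_i\|\le2,\ |b_i|\le3\text{ for all }i\}$. Gaussian priors qualify. Constants $C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $r,c,\varphi$.

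### 3.2 Lossless phases

Feature $j$ is **dead** if output $j$ vanishes on all inputs, that is, if $b_j\le-\max_iW_i\cdot W_j$. Let $\mathcal W_k$ be the set of parameters at which features $k+1,\dots,c$ are dead, and call the first $k$ features **live**. Thus $\mathcal W_c$ is the whole parameter space.

Each dead feature contributes $1/(3c)$ to the loss, so $L\ge L_k^*:=(c-k)/(3c)$ on $\mathcal W_k$. Equality holds exactly when
$$\|W_i\|=1,\qquad b_i=0,\qquad W_i\cdot W_j\le0\qquad(i\le k,\ j\ne i).$$
This is possible if and only if $k\le2r$, and we then call $\mathcal W_k$ a **lossless phase**. Let $L^*_{k,n}$ be the common value of $L_n$ at these minimisers. For $r=2$, the $4^{\phi-}$-gon of Chen et al. (2023) is, after relabelling, a minimiser in $\mathcal W_{4-\phi}$.

### 3.3 Learning coefficients

For $k\le r$ put $\kappa=0$ and $m=1$. For $r<k\le2r$ put
$$p=k-r,\qquad q=2r-k,\qquad d=c-k,$$
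so that the live features could form $p$ antipodal pairs and $q$ unpaired vectors. Define
$$\kappa_A=3\binom p2+pd+q\min\Big\{p+\frac d2,\ 2p,\ 2p+d-2\Big\},\qquad \kappa_B=\frac{(p+1)(r+c-3)}2,\tag{1}$$
$$\kappa=\begin{cases}\kappa_B&\text{if }q\ge2\text{ and }d\ge3,\\ \kappa_A&\text{otherwise.}\end{cases}$$
Put $m=2$ in the following three cases, and $m=1$ otherwise:

- $p=2$, $d=0$ and $q\ge1$;
- $q=1$ and $d=2p$;
- $p=1$, $q\ge2$ and $d\ge2$.

**Theorem 3.1.** *Let $0\le k\le\min(c,2r)$. The phase $\mathcal W_k$ has learning coefficient $\lambda_k=k+\kappa/2$ and multiplicity $m$. That is, as $t\to0$,*
$$\varphi\{w\in\mathcal W_k:L(w)-L_k^*\le t\}\asymp t^{\lambda_k}\big(\log\tfrac1t\big)^{m-1}.$$
*Moreover, almost surely, for all large $n$,*
$$-\log\int_{\mathcal W_k}e^{-nL_n}\varphi\,dw=nL^*_{k,n}+\lambda_k\log n-(m-1)\log\log n+O(1).$$

*Proof.* See Appendix D.1. ∎

Taking $k=c$ gives the coefficient of the whole model.

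**Corollary 3.2.** *If $c=r+1$, TMS has learning coefficient $c$. If $r+2\le c\le2r$, it has learning coefficient*
$$\lambda=c+\frac{(c-r)(c+r-3)}4.$$
*In these ranges the multiplicity is $2$ when $c=r+2$ and $r\ge3$, and $1$ otherwise.*

**Corollary 3.3.** *For $r=2$ and $c\ge4$, the local learning coefficient of the standard $4$-gon is $c+\frac32$.*

*Proof.* At this parameter four unit columns form a square and have zero bias. The other columns are zero and have negative bias. A neighbourhood therefore lies in $\mathcal W_4$, where $\lambda_4=c+\frac32$, and this bounds the local volume from above.

For the lower bound, let the overall rotation and the dead biases vary in fixed small intervals. Perturb the four lengths, three relative angles, four live biases and $2(c-4)$ dead coordinates by at most $\epsilon$. This set has volume $\gtrsim\epsilon^{2c+3}$, and its excess loss is $O(\epsilon^2)$ by Lemma A.1. ∎

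| Phase | Contains | $\lambda$ of the phase | Estimate at the $k$-gon |
|---|---|---|---|
| $\mathcal W_0$ | $4^{----}$ | $0$ | $0.000$ |
| $\mathcal W_1$ | $4^{---}$ | $1$ | $1.024$ |
| $\mathcal W_2$ | $4^{--}$ | $2$ | $1.689$ |
| $\mathcal W_3$ | $4^{-}$ | $5.5$ | $2.991$ |
| $\mathcal W_4$ | $4$ | $7.5$ | $5.297$ |

*Table 1: Exact values for $r=2$, $c=6$, beside the finite-sample estimates of Chen et al. (2023, Appendix K).*

The $5$-gon has lower loss than the $4$-gon, and its coefficient is $7$ for every $c\ge5$ (Chen et al., 2023, Appendix H). For $c\ge6$ it is therefore both more accurate and less complex. The negative biases of the $5$-gon hide any short dead column. The $4$-gon has zero biases, so it must hold each dead column at the origin.

## 4 Bayesian Selection

### 4.1 Selection within a phase

Let $\Pi_n$ be the posterior conditioned on $\mathcal W_k$. For $k=c$ this is the full posterior. Put $u_i=W_i/\|W_i\|$ for $i\le k$. Let $D_P(w)$ be the least $\delta$ for which there are $P$ disjoint pairs $\{i,j\}$ of live features with $\|u_i+u_j\|\le\delta$. Let $\sigma_1(w)\ge\sigma_2(w)\ge\cdots$ be the singular values of $(u_1,\dots,u_k)$.

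**Theorem 4.1.** *Suppose that $p\ge2$, and that $d=0$ or $q\ge2$. Put $P=p$ if $d\le2$, and $P=p+1$ if $d\ge3$. Almost surely, for all large $n$ and all $\delta\in(0,1]$,*
$$\Pi_n(D_P>\delta)\lesssim\begin{cases}n^{-1/4}/\delta&\text{if }m=1,\\ \log(2/\delta)/\log n&\text{if }m=2,\end{cases}
\qquad\qquad \Pi_n(\sigma_{k-P}\le\delta)\lesssim\delta+n^{-1/4}.$$

*Proof.* See Appendix D.2. ∎

The first bound says that $P$ antipodal pairs form. The second says that these pairs account for all approximate linear dependencies among the live columns. In particular, for $r+2\le c\le2r$, triangles and larger simplices disappear from the posterior.

When $d\ge3$ we have $k-P=r-1$. The live columns then come within order $n^{-1/4}$ of a hyperplane, although the loss does not require this.

Here is the intuition. Start with $p$ antipodal pairs and one unpaired vector, on orthogonal axes. Bending both members of a pair away from the unpaired vector costs nothing. Bending two pairs by amounts $s$ and $s'$ creates interference $ss'$ between them. At tolerance $\epsilon=n^{-1/2}$, one pair can bend freely into a triangle while the others stay straight, which has volume $\epsilon^{2(p-1)}$. Alternatively all pairs can bend by $\sqrt\epsilon$, which has volume $\epsilon^p$. The second option wins for $p\ge3$. For $p=2$ all intermediate scales contribute equally, which produces the logarithm. Finally, if all pairs bend into an empty dimension, long dead columns can point the opposite way and gain room to move.

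### 4.2 Selection between phases

Following Chen et al. (2023), we compare phases by the leading terms $F_k(n)=nL_k^*+\lambda_k\log n$ of their free energies.

**Corollary 4.2.** *Let $r+2\le c\le2r$ and $n>1$. Then $F_k(n)>\min\{F_r(n),F_c(n)\}$ whenever $r<k<c$. The curves $F_r$ and $F_c$ cross where $n/\log n=\frac34c(r+c+1)$.*

*Proof.* Put $\chi=(r+c-3)/2$. At $k=r$ and $k=c$ we have $\kappa=(k-r)\chi$, which gives the crossing. Since $L_k^*$ is affine in $k$, it remains to show that $\kappa>p\chi$ for $r<k<c$. Here $1\le d\le q$. If $d\ge3$, then $\kappa=(p+1)\chi$. If $(p,d)=(1,1)$, then $\kappa=\chi+\frac12$. Otherwise $\kappa=p\chi+dr/2$. ∎

Among lossless phases, the free energy formula thus predicts a single jump from $r$ represented features to all $c$ of them. As a statement about the posterior at finite $n$ this is only a prediction, since it omits the lower order terms.

## 5 Conclusion

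We have determined the learning coefficients of all lossless phases of TMS. They show that the posterior can select a definite feature geometry where the loss is indifferent, and that features which are never output take part in this selection. We have not treated phases with positive biases, or phases with more than $2r$ live features, and we make no claim about which geometry SGD selects.

## A Reduction to a volume

The loss is constant on $\mathcal W_0$, so we assume $k\ge1$. Throughout the appendices $\epsilon>0$ is smaller than a suitable constant, and $\ell=\log(1/\epsilon)$.

On $\mathcal W_k$ put $K=L-L_k^*$ and $K_n=L_n-L_{k,n}^*$. These are the mean squared errors of the live outputs. Define
$$\Delta(w)=\max_{i\le k,\ j\ne i}\big\{\,\big|\|W_i\|^2-1\big|,\ |b_i|,\ W_i\cdot W_j\,\big\}.$$

**Lemma A.1.** *On $\mathcal W_k$ we have $\min(\Delta,1)^2\lesssim K\lesssim\Delta^2$. Almost surely, the same bounds hold for $K_n$ for all large $n$.*

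*Proof.* Every live residual is at most $2\Delta$ in absolute value, which gives the upper bounds.

Consider the $2c$ segments $[\frac14,\frac12]e_j$ and $[\frac34,1]e_j$. Each has mass at least $1/(8c)$ under the input distribution. Almost surely this also holds for the empirical distribution for all large $n$. The rest of the argument uses nothing else, so we give it for $K$.

Each segment contains a point where all live residuals are at most $\theta=\sqrt{8cK}$ in absolute value. Suppose $\theta<\frac14$, and let $i\le k$. At the two such points $\mu e_i$ the $i$th ReLU must be active, so $|(\|W_i\|^2-1)\mu+b_i|\le\theta$ at both. Hence $|\|W_i\|^2-1|\le8\theta$ and $|b_i|\le5\theta$. For $j\ne i$, the point in $[\frac34,1]e_j$ then gives $W_i\cdot W_j\le8\theta$. Thus $\min(\Delta,1)\le8\theta$, which is also true when $\theta\ge\frac14$. ∎

Call $(u_1,\dots,u_k;v_1,\dots,v_d)$, with $d=c-k$, **$\epsilon$-obtuse** if
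$$u_i\cdot u_{i'}\le\epsilon\quad(i\ne i'),\qquad u_i\cdot v_j\le\epsilon\quad\text{for all }i,j.$$
Let $V(\epsilon)$ be the volume of these configurations, with the $u_i$ on the unit sphere and the $v_j$ in the unit ball. For an event $E$ depending only on the directions of the $u_i$, let $V_E(\epsilon)$ be the volume of those in $E$.

For fixed $u$, the set of permitted $v_j$ is convex and contains $0$. Enlarging the ball by a factor $R$ therefore multiplies its volume by at most $R^r$. So we may instead let the $u_i$ range over any fixed annulus, and the $v_j$ over any fixed ball about $0$. The resulting volume lies between $C^{-1}V_E(\epsilon/C)$ and $CV_E(C\epsilon)$. We use this freedom in Appendices B and C.

**Lemma A.2.** *Let $\alpha,\omega\ge0$ be constants.*

*(a) If $V(\epsilon)\asymp\epsilon^\alpha\ell^\omega$, then both conclusions of Theorem 3.1 hold with coefficient $k+\alpha/2$ and multiplicity $\omega+1$.*

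*(b) If $V_E(\epsilon)\le M\epsilon^\alpha\ell^\omega$, then almost surely, for all large $n$ and uniformly in $E$ and $M$,*
$$\int_{\mathcal W_k\cap E}e^{-nK_n}\varphi\,dw\lesssim Mn^{-k-\alpha/2}(\log n)^\omega+e^{-n/C}.$$
*A bound on $V_E$ by a sum of two such terms transfers term by term.*

*Proof.* We claim that
$$\epsilon^{2k}V_E(\epsilon/2)\lesssim\varphi(\mathcal W_k\cap E\cap\{\Delta\le\epsilon\})\lesssim\epsilon^{2k}V_E(2\epsilon).\tag{2}$$
In polar coordinates, the $k$ live lengths and $k$ live biases contribute $\epsilon^{2k}$. For the lower bound take $\|W_j\|\le1$ and $b_j\in[-3,-2]$ for $j>k$, which makes these features dead. For the upper bound, integrate out the dead biases and split each dead column into shells $R-1\le\|W_j\|\le R$. The exponential decay of $\varphi$ makes the factors $R^r$ summable. This proves (2), and Lemma A.1 then gives the volume statement in (a).

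For (b), split the integral into the region $\Delta\le n^{-1/2}$, the shells $2^{j-1}n^{-1/2}<\Delta\le2^jn^{-1/2}$ on which (2) applies, and a remainder where $\Delta\gtrsim1$. By Lemma A.1, $e^{-nK_n}$ is at most $e^{-4^j/C}$ on shell $j$ and at most $e^{-n/C}$ on the remainder. Summing proves (b).

In case (a), the region $\Delta\le n^{-1/2}$ gives the matching lower bound on the integral. ∎

## B Upper bounds

### B.1 Pivoted systems

Given a basis $\beta_1,\dots,\beta_r$ of $\mathbb R^r$, write $z(1),\dots,z(r)$ for the coordinates of a vector $z$ in its Gram–Schmidt basis. Then $\beta_l(h)=0$ for $h>l$, and $t_l:=\beta_l(l)>0$.

Consider an $O(r)$-invariant set of tuples, each consisting of a basis and some further vectors. Use polar coordinates for the component of each $\beta_l$ orthogonal to its predecessors. This shows that the Lebesgue measure of the set is a constant times
$$\int\prod_{l=1}^rt_l^{\,r-l},\tag{3}$$
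where we integrate over the $\beta_l(h)$ with $h\le l$ and over all coordinates of the further vectors.

In this subsection $p\ge1$ and $d\ge0$ are arbitrary, $q=r-p$, and $\kappa_A(p,d)$ is given by (1). A **pivoted system of type $(p,d)$** consists of a basis $\beta_1,\dots,\beta_r$ and **extra** vectors $x_1,\dots,x_p,v_1,\dots,v_d$, all in the unit ball, such that:

1. $|z(l)|\le t_l$ for every member $z$ and every $l$;
2. $\|x_a\|\ge\frac14$ for every $a$;
3. $z\cdot z'\le\epsilon$ for every **admissible** pair, meaning two distinct members that are not both among the $v_j$.

**Lemma B.1.** *In a pivoted system the following hold.*

*(a) If $z,z'$ is an admissible pair of extra vectors, then $|z(l)z'(l)|\lesssim\epsilon$ for all $l$.*

*(b) If $z$ is a member other than $\beta_1,\dots,\beta_l$, then $t_lz(l)\le C\epsilon$, and*
$$|\beta_l(h)z(h)|\le C\epsilon+t_l|z(l)|\qquad(h<l).$$

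*Proof.* We show by induction on $l$ that $z(l)z'(l)\ge-C\epsilon$ for every admissible pair avoiding $\beta_1,\dots,\beta_l$. For such a $z$, the inductive hypothesis gives
$$t_lz(l)=\beta_l\cdot z-\sum_{h<l}\beta_l(h)z(h)\le C\epsilon.$$
If $z(l)z'(l)<0$, say with $z(l)>0$, then $|z(l)z'(l)|\le t_lz(l)\le C\epsilon$. This completes the induction and proves the first claim of (b).

In (a), the terms of $\sum_lz(l)z'(l)\le\epsilon$ are all at least $-C\epsilon$, so each is $O(\epsilon)$. The same reasoning applied to $\sum_{h<l}\beta_l(h)z(h)\le\epsilon+t_l|z(l)|$ finishes (b). ∎

Put $\eta=1/(4\sqrt r)$. For each $a$, let $h_a$ be the first index with $|x_a(h_a)|\ge\eta$. By Lemma B.1(a),
$$|z(h_a)|\lesssim\epsilon\quad\text{for every extra }z\ne x_a.\tag{4}$$
In particular the $h_a$ are distinct. Let $I$ be the set of the other $q$ indices. For $i\in I$ and $1\le a\le p$ define
$$y_{ai}=\begin{cases}\beta_i(h_a)&\text{if }i>h_a,\\ \beta_{h_a}(i)&\text{if }i<h_a,\end{cases}\qquad Z_{ai}=(x_a(i),y_{ai}).$$
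If $d\ge1$, also put $Z_{0i}=(v_1(i),\dots,v_d(i))$. We call these vectors **blocks**. Their dimensions are $N_a=2$ for $a\ge1$ and $N_0=d$, with sum $N=2p+d$.

**Lemma B.2.** *In a pivoted system the following hold.*

*(a) The coordinates in (4), and the $\beta_{h_b}(h_a)$ with $h_a<h_b$, are $O(\epsilon)$. There are $3\binom p2+pd$ of them.*

*(b) $\|Z_{ai}\|\,\|Z_{bi}\|\lesssim\epsilon$ for $i\in I$ and any two distinct blocks.*

*(c) If $a\ge1$ and $\|Z_{ai}\|\le\delta$ for all $i\in I$, then the unit vectors along $x_a$ and $\beta_{h_a}$ have sum $O(\epsilon+\delta)$.*

*Proof.* For $h_a<h_b$, Lemma B.1(b) and (4) give $\eta|\beta_{h_b}(h_a)|\le C\epsilon+|x_a(h_b)|\lesssim\epsilon$. The count is $p(p-1)+pd+\binom p2$. This proves (a).

If $i>h_a$, Lemma B.1(b) with $z=x_a$ gives
$$|y_{ai}|\lesssim\epsilon+|x_a(i)|.\tag{5}$$
If $i<h_a$, Lemma B.1(b) with $l=h_a$, followed by (a), gives
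$$|y_{ai}z(i)|\le C\epsilon+|z(h_a)|\lesssim\epsilon\tag{6}$$
for every extra $z\ne x_a$, and also for $z=\beta_{h_b}$ with $h_b>h_a$.

Together with Lemma B.1(a), these show that $\|Z_{ai}\|\,|z(i)|\lesssim\epsilon$ for every extra $z\ne x_a$. For (b) it remains to bound $y_{ai}y_{bi}$, where we may assume $h_a<h_b$. If $i>h_a$, use (5) and the bound just proved on $x_a(i)y_{bi}$. If $i<h_a$, use (6) with $z=\beta_{h_b}$.

In (c), all coordinates of both vectors are $O(\epsilon+\delta)$, except coordinate $h_a$. There both have absolute value at least $\eta$, and their signs are opposite by the first claim of Lemma B.1(b). ∎

Call $(p,d)$ **balanced** if $\max_aN_a=N/2$. This means that $d=2p$ or $(p,d)=(2,0)$. Put $\omega=0$ if $q=0$ or $(p,d)$ is not balanced. Otherwise put $\omega=1$ for $(p,d)\in\{(2,0),(1,2)\}$, and $\omega=q$ for the remaining balanced types.

**Proposition B.3.** *Write $\kappa_A=\kappa_A(p,d)$, and let $0<\delta\le1$.*

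*(a) The pivoted systems of type $(p,d)$ have volume $\lesssim\epsilon^{\kappa_A}\ell^\omega$.*

*(b) Those with $\min_lt_l\le\delta$ have volume $\lesssim\delta\,\epsilon^{\kappa_A}\ell^\omega$.*

*(c) Suppose $p\ge2$ and $d\le2$. Those with some $\|Z_{ai}\|\ge\delta$ have volume $\lesssim\epsilon^{\kappa_A}\log(2/\delta)$ if $\omega=1$, and $\lesssim\epsilon^{\kappa_A+1/2}/\delta$ if $\omega=0$.*

*Proof.* Fix the indices $h_a$, for which there are finitely many choices, and bound the integrand in (3) by $1$. The integration variables fall into three disjoint groups:

- the coordinates in Lemma B.2(a), which contribute $\epsilon^{3\binom p2+pd}$;
- the entries of the blocks;
- the $t_l$, the $x_a(h_a)$, and the $\beta_i(j)$ with $j<i$ in $I$, all of which are bounded.

Fix $i\in I$ and let $Z_{ai}$ be a block of largest norm. Choose a dyadic $s\in[\sqrt\epsilon,1]$ comparable to $\max(\|Z_{ai}\|,\sqrt\epsilon)$. Then $\|Z_{ai}\|\lesssim s$, and by Lemma B.2(b) all other blocks at $i$ are $O(\epsilon/s)$. For given $a$ and $s$ this region has volume
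$$\lesssim s^{N_a}(\epsilon/s)^{N-N_a}=\epsilon^{N/2}(s/\sqrt\epsilon)^{2N_a-N}.\tag{7}$$
The sum over $a$ and $s$ is $O(\epsilon^\nu)$, or $O(\epsilon^\nu\ell)$ in the balanced case, where
$$\nu=\min\{N/2,\ N-\max_aN_a\}=\min\{p+\tfrac d2,\ 2p,\ 2p+d-2\}.$$
Multiplying over $i\in I$ proves (a), except that for types $(2,0)$ and $(1,2)$ with $q\ge1$ we must improve $\ell^q$ to $\ell$.

For these two types there are two blocks at each $i$, both of dimension $2$. Put $x=x_1$, and let $x'$ be $x_2$ or $v_1$ respectively. Cover the possibilities by regions indexed by dyadic $s_i\in[\epsilon,1]$, $i\in I$, in which $Z_{1i}$ is $O(s_i)$ and the other block is $O(\epsilon/s_i)$. Let $j=\min I$, and write $x(j)=s_j\xi$ and $x'(j)=(\epsilon/s_j)\xi'$, so that $\xi,\xi'$ are bounded. For $i\in I\setminus\{j\}$, Lemma B.1(b) gives
$$|\beta_i(j)x(j)|\lesssim s_i,\qquad|\beta_i(j)x'(j)|\lesssim\epsilon/s_i.$$
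Put $\rho_i=\min(s_i/s_j,s_j/s_i)$. Then
$$|\beta_i(j)|\lesssim\min\{1,\rho_i/|\xi\xi'|\}\le(\rho_i/|\xi\xi'|)^{1/q}.$$
Integrate these $q-1$ variables first. Since $|\xi\xi'|^{-(q-1)/q}$ is locally integrable, the region contributes
$$\lesssim\epsilon^{\kappa_A}\prod_{i\ne j}\rho_i^{1/q}.$$
With any one of the $s_i$ fixed, the sum of this product over the others is $O(1)$. There are $O(\ell)$ values of $s_j$, which completes (a).

None of the regions above restricts the $t_l$ beyond $t_l\le1$, so (b) follows.

In (c) there is nothing to prove if $q=0$. If $q\ge1$ and $(p,d)=(2,0)$, some $s_i$ satisfies $s_i\gtrsim\delta$ or $\epsilon/s_i\gtrsim\delta$, which leaves it $O(\log(2/\delta))$ values. In the other cases $2N_a-N\le-1$ for every block. The terms of (7) with $s\gtrsim\delta$ then sum to $O(\epsilon^{\nu+1/2}/\delta)$. ∎

### B.2 Dead features

We return to $p=k-r\ge1$ and $d=c-k$. Let the live vectors range over $\frac12\le\|u_i\|\le1$. Outside a null set they span $\mathbb R^r$, and we assume that they do.

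From a spanning family we choose a **greedy basis** by letting $\beta_l$ be a member farthest from the span of $\beta_1,\dots,\beta_{l-1}$. Ties go to the earliest member, with live vectors listed first. Then $t_1\ge\dots\ge t_r$, and $|z(l)|\le t_l$ for every member $z$.

**Lemma B.4.** *If $u_i\cdot u_{i'}\le\epsilon$ for all $i\ne i'$, then*
$$\operatorname{vol}\{v:\|v\|\le1,\ u_i\cdot v\le\epsilon\text{ for all }i\}\lesssim\epsilon^{(p+1)/2}.$$

*Proof.* Take the greedy basis of the $u_i$, and put $t=t_r$. Let $v$ lie in the set. All indices chosen below depend on $u$ alone.

Suppose first that $t\ge\sqrt\epsilon$. The $u_i$ together with $tv$ form a pivoted system of type $(p,1)$. By (4), $|v(h_a)|\lesssim\epsilon/t$ for every $a$. If $t\ge\eta$, the volume is $O(\epsilon^p)$ and we are done.

If $\sqrt\epsilon\le t<\eta$, then $\|\beta_r\|\ge\frac12$ gives an index $h<r$ with $|\beta_r(h)|\ge2\eta$. Lemma B.1(b) with $l=r$ shows that
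$$2\eta|z(h)|\le C\epsilon+t^2$$
for every extra $z$. Taking $z=x_a$ gives $|x_a(h)|<\eta$, so $h$ differs from every $h_a$. Taking $z=tv$ gives $|v(h)|\lesssim t$. The volume is therefore $\lesssim(\epsilon/t)^pt\le\epsilon^{(p+1)/2}$.

Now suppose that $t<\sqrt\epsilon$. Let $r'<r$ be the last index with $t_{r'}\ge\sqrt\epsilon$, and let $\pi$ be the orthogonal projection onto the span of $\beta_1,\dots,\beta_{r'}$. The greedy choice gives $\|u_i-\pi u_i\|<\sqrt\epsilon$. Hence the $\pi u_i$ together with $\sqrt\epsilon\,\pi v$ form a pivoted system in $\mathbb R^{r'}$, with tolerance $2\epsilon$ and type $(k-r',1)$. By (4), at least $k-r'\ge p+1$ coordinates of $v$ are $O(\sqrt\epsilon)$. ∎

Let the dead vectors range over $\|v_j\|\le\eta/2$. We divide the $\epsilon$-obtuse configurations into two classes.

**Class A: no $v_j$ belongs to the greedy basis of $(u_1,\dots,u_k,v_j)$.** All these bases then equal the greedy basis of the $u_i$. After relabelling, the whole configuration is a pivoted system of type $(p,d)$. By Proposition B.3 the class has volume
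$$\lesssim\epsilon^{\kappa_A}\ell^\omega.\tag{8}$$

**Class B: some $v_j$ does belong to that basis, say $v_j=\beta_l$.** After relabelling, $(u_1,\dots,u_k,v_j)$ is a pivoted system of type $(p+1,0)$ whose extra vectors are all live. Since $t_l\le\eta/2$ and $t_{h_a}\ge\eta$, the index $l$ is none of the $p+1$ indices $h_a$. So every $\beta_{h_a}$ is live, and $r\ge p+2$. Thus Class B is empty unless $d\ge1$ and $q\ge2$.

Apply Proposition B.3 to this system, and Lemma B.4 to the other $d-1$ dead vectors. Since $r+c=3p+2q+d$, the total exponent is
$$3\binom{p+1}2+(p+1)(q-1)+\frac{(d-1)(p+1)}2=\kappa_B.$$
The class therefore has volume
$$\lesssim\epsilon^{\kappa_B}\ell\quad\text{if }p=1,\qquad\qquad\lesssim\epsilon^{\kappa_B}\quad\text{if }p\ge2.\tag{9}$$

## C Lower bounds

**Proposition C.1.** *Let $r<k\le2r$.*

*(a) $V(\epsilon)\gtrsim\epsilon^{\kappa_A}$. If $q\ge1$ and $(p,d)$ is balanced, then $V(\epsilon)\gtrsim\epsilon^{\kappa_A}\ell$.*

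*(b) If $q\ge2$, then $V(\epsilon)\gtrsim\epsilon^{\kappa_B}$. If also $p=1$, then $V(\epsilon)\gtrsim\epsilon^{\kappa_B}\ell$.*

*Proof.* We construct boxes of configurations with $P$ pairs $(y_a,x_a)$ and $Q$ unpaired vectors $z_i$. In (a) take $(P,Q)=(p,q)$, so that $P+Q=r$. In (b) take $(P,Q)=(p+1,q-2)$, so that $P+Q=r-1$. The indices $a,b$ run over $1,\dots,P$, and $i,i'$ run over $P+1,\dots,P+Q$.

Choose scales $s_1,\dots,s_P\in(0,1]$. In (a), if $d\ge1$, choose one more scale $s_0\in(0,1]$. We require the product of any two distinct scales to be at most $\epsilon$. Put $\gamma=1/(4r)$. The coordinates range over the following intervals, and unlisted coordinates are zero.

- $y_a(a)\in[1,2]$, and $y_a(b)\in[-\epsilon,0]$ for $b<a$.
- $z_i(i)\in[1,2]$ and $z_i(a)\in[-\gamma s_a,0]$, and $z_i(i')\in[-2\gamma,-\gamma]$ for $i'<i$.
- $x_a(a)\in[-2,-1]$ and $x_a(i)\in[-2s_a,-s_a]$, and $x_a(b)\in[-\epsilon,0]$ for $b\ne a$. In (b), also $x_a(r)\in[s_a,2s_a]$.
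- In (a), each dead vector has $v(a)\in[-\epsilon,0]$ and $v(i)\in[-2s_0,-s_0]$.
- In (b), each dead vector has $v(a)\in[-s_a,0]$, $v(i)\in[-2,-1]$ and $v(r)\in[-8r,-4r]$.

The live vectors lie in a fixed annulus, and the dead vectors in a fixed ball. The following checks show that the configuration is $C\epsilon$-obtuse.

1. In the product of $y_a$ with any other vector, term $a$ is nonpositive and the other terms are $O(\epsilon)$.
2. For $a\ne b$, we have $x_a\cdot x_b=O(\epsilon+s_as_b)$.
3. In (a), $x_a\cdot v=O(\epsilon+s_as_0)$. In (b), $x_a\cdot v\le(2+4Q-4r)s_a+C\epsilon\le C\epsilon$.
4. Consider the product of $z_i$ with $z_{i'}$ for $i'>i$, with $x_a$, or with $v$. Put $\tau=\gamma$, $s_a$ or $s_0$ respectively, reading $s_0$ as $1$ in (b). Term $i$ is at most $-\tau$. Each of the fewer than $r$ other terms is at most $4\gamma\tau+C\epsilon$. The sum is at most $C\epsilon$.

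The $y_a$ and $z_i$, followed in (b) by $x_1$, form a triangular basis with positive diagonal and with $t_l\ge1$ for $l<r$. By (3), the $O(r)$-orbit of the box has volume at least a constant times that of the box. This is
$$\gtrsim\epsilon^{3\binom p2+pd}\Big(s_0^{\,d}\prod_{a=1}^ps_a^2\Big)^q\ \text{ in (a)},\qquad\qquad\gtrsim\epsilon^{3\binom P2}\Big(\prod_{a=1}^Ps_a\Big)^{2Q+1+d}\ \text{ in (b)},$$
where the factor $s_0^{\,d}$ is absent if $d=0$.

In (a), give a block of largest dimension the scale $s\in[\sqrt\epsilon,1]$, and all others the scale $\epsilon/s$. The bracket is then the expression in (7). It equals $\epsilon^\nu$ at $s=\sqrt\epsilon$ or at $s=1$, and for every $s$ in the balanced case. When $q\ge1$, the values $s=4^{-j}$ give disjoint boxes with disjoint orbits, which supplies the factor $\ell$.

In (b), taking all $s_a=\sqrt\epsilon$ gives the exponent $\frac P2(3P-3+2Q+1+d)=\kappa_B$. If $p=1$, each choice $(s_1,s_2)=(s,\epsilon/s)$ with $s=4^{-j}\in[\sqrt\epsilon,1]$ gives the same order of volume, and these boxes are again disjoint. ∎

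## D Proofs of the main theorems

### D.1 Proof of Theorem 3.1

By Lemma A.2(a) it suffices to prove that
$$V(\epsilon)\asymp\epsilon^\kappa\ell^{m-1}.\tag{10}$$

Suppose $k\le r$. Take $k+1$ vertices of a regular simplex inscribed in the unit sphere. Put the $u_i$ near the first $k$ of them, and all $v_j$ near half the last. This gives an open set of $0$-obtuse configurations, so $V\asymp1$.

Now let $k>r$. If $d=0$ or $q\le1$, then Class B is empty and $\omega=m-1$. So (8) and Proposition C.1(a) give (10).

If $d\ge1$ and $q\ge2$, we compare the two classes using
$$\kappa_B-\kappa_A=\tfrac12(p-1)(3-d)+q(p+1-\nu).$$

| Case | $\nu$ | $\kappa_B-\kappa_A$ | $\omega$ | Sum of (8) and (9) | Matching lower bound |
|---|---|---|---|---|---|
| $p=1,\ d=1$ | $1$ | $q$ | $0$ | $O(\epsilon^{\kappa_A})$ | C.1(a) |
| $p=1,\ d\ge2$ | $2$ | $0$ | $\le1$ | $O(\epsilon^{\kappa_B}\ell)$ | C.1(b) |
| $p\ge2,\ d\le2$ | $p+\frac d2$ | $\ge\frac12$ | $0$ | $O(\epsilon^{\kappa_A})$ | C.1(a) |
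| $p\ge2,\ d\ge3$ | $\ge p+\frac32$ | $\le-1$ | $\le q$ | $O(\epsilon^{\kappa_B})$ | C.1(b) |

Each row gives (10). ∎

### D.2 Proof of Theorem 4.1

Call Class A *dominant* if $d\le2$, and Class B dominant if $d\ge3$. The other class is empty when $d=0$. Otherwise, by the last two rows of the table, it has volume $O(\epsilon^{\kappa+1/2})$.

A configuration in the dominant class carries a pivoted system, of type $(p,d)$ in Class A and of type $(p+1,0)$ in Class B. This system has $\omega=m-1$. It has $P$ disjoint pairs $(x_a,\beta_{h_a})$ of live vectors, and $k-P$ of its basis vectors are live. We apply Proposition B.3 to it. In Class B we also apply Lemma B.4 to the remaining dead vectors, as in (9).

First let $E=\{D_P>\delta\}$. If $\delta\ge C\epsilon$ for a large enough constant $C$, Lemma B.2(c) shows that on $E$ some block has norm $\gtrsim\delta$. Proposition B.3(c) then gives
$$V_E(\epsilon)\lesssim\begin{cases}\epsilon^{\kappa+1/2}/\delta&\text{if }m=1,\\ \epsilon^\kappa\log(2/\delta)&\text{if }m=2.\end{cases}$$
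For $\delta<C\epsilon$ the same bounds follow from (10).

Next let $E=\{\sigma_{k-P}\le\delta\}$. In Gram–Schmidt coordinates the basis matrix is $\operatorname{diag}(t_1,\dots,t_r)\,U$, where $U$ is triangular with unit diagonal and entries bounded by $1$. Hence $\|U^{-1}\|\lesssim1$, and the least singular value of the basis is $\gtrsim\min_lt_l$. The same holds for the submatrix of its $k-P$ live columns, and so $\sigma_{k-P}\gtrsim\min_lt_l$. Proposition B.3(b) now gives
$$V_E(\epsilon)\lesssim\delta\,\epsilon^\kappa\ell^{m-1}+\epsilon^{\kappa+1/2}.$$

Apply Lemma A.2(b) to both events, and divide by
$$\int_{\mathcal W_k}e^{-nK_n}\varphi\,dw\asymp n^{-\lambda_k}(\log n)^{m-1}.$$
The exponentially small errors are absorbed, and we obtain the two stated bounds. ∎
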